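# Removable exceptional sets in equilibrium existence theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study collective fixed point problems in which the correspondence of player $i$ is semicontinuous, with nonempty convex values, only outside a closed set $N_i$. As in Yuan's notion of equilibrium, fixed points are taken in the adherence of each graph. Suppose that there are finitely many players, at least two, with finite dimensional compact convex strategy sets, and that $\dim N_i$ does not exceed the dimension of the opponents' strategy space. We attach an integer $m_i\ge0$ to $N_i$ and prove that all such problems are solvable if and only if $\gcd(m_1,\dots,m_n)\neq1$. Every integer $m\ge 0$ occurs in sufficiently high dimensions, so exceptional sets which are harmless separately can destroy existence together. A two-player example shows that the criterion fails one dimension higher. We also obtain the corresponding criterion for abstract economies.

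## 1. Introduction

In [19] X. Wu proved a collective fixed point theorem for lower semicontinuous correspondences. G. X. Yuan [20] defined the equilibrium of an abstract economy by means of the adherence $\overline B_i$ of the graph of each constraint. In this setting M. Patriche [16] introduced w-lower semicontinuous correspondences. Their approximations may be empty at some exceptional points, and the adherence fills the gaps. Her fixed point theorem [16, Theorem 2] assumes that the filled-in values are convex, and her Example 3 shows that this can fail. We ask on which exceptional sets the assumption can be dropped.

Small exceptional sets have been studied before. P. Dasgupta and E. Maskin [5] obtained mixed equilibria for payoffs which, among other conditions, are discontinuous only on certain sets of lower dimension. R. Connelly [4] proved that a nonempty valued correspondence $T$ with closed graph on the $d$-ball has a fixed point if $\dim\{x:\tilde H^q(T(x))\ne0\}\le d-q-2$ for all $q$, and he showed that these bounds are best possible. For almost acyclic maps see also E. G. Sklyarenko [18]. A. Basu, S. Basu and M. Mj [2] obtained Nash equilibria by intersecting homology classes carried by best-reply graphs. In another direction, W. He and N. C. Yannelis [8] allow discontinuities everywhere, but require a local continuous inclusion property.

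In this paper we determine what happens at the critical dimension, where a dimension count no longer decides. Let $n\geq2$ players have finite dimensional compact convex strategy sets, and let $\ell_i$ be the dimension of the strategy space of the opponents of player $i$.

1) If $\dim N_i\le\ell_i$ for all $i$, then fixed points always exist exactly when the indices $m_i$ of the sets $N_i$ have greatest common divisor different from $1$ (Theorem 1). Theorem 3 is the corresponding statement for equilibria.

2) Sets of dimension less than $\ell_i$ have index $0$. This case, which is in the spirit of [4], gives an extension of [16, Theorem 2] to convex sets with exceptional points in locally convex spaces (Theorem 2).

3) Every positive integer is the index of a set of critical dimension in a sufficiently high dimensional space (Theorem 4). Hence existence cannot be checked player by player.

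4) The criterion fails for a pair of sets of dimensions $\ell_1+1$ and $\ell_2$ (Theorem 5).

To our knowledge, the criterion and the examples are new. The cancellation of zeros in Lemma 4 goes back to Hopf (compare B. O'Neill [15]). The constructions of Section 5 follow the pattern of Pontryagin surfaces and Edwards–Walsh modifications (see A. N. Dranishnikov [7]), applied here to the complement of a set. Sphere bundles were used for a different set-valued fixed point problem by D. Miklaszewski [13].

Section 2 fixes the notation and defines the index. The fixed point theorems are proved in Section 3 and applied to equilibria in Section 4. Section 5 is devoted to the examples.

## 2. Preliminaries and notation

Except in Theorem 2, we have $n\ge2$ players, and $X_i\subset\mathbb R^{k_i}$, $k_i\geq1$, is compact and convex with $0\in\operatorname{int}X_i$. We put
$$X=\prod_iX_i,\qquad\Omega=\operatorname{int}X,\qquad d=\sum_ik_i,\qquad\ell_i=d-k_i=\dim X_{-i}.$$
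If $T$ is a correspondence from a subset of $X$ to $X_i$, its *adherence* is
$$\overline T(x)=\{y:(x,y)\in\operatorname{cl}\operatorname{Gr}T\},\qquad x\in X.$$
Dimension means covering dimension. We agree that $\dim\emptyset=-1$, $\operatorname{dist}(x,\emptyset)=1$ and $\gcd(0,\dots,0)=0$. Homology is integral unless stated otherwise, and cohomology of compact sets is Čech cohomology. The generator of the top cohomology of a sphere is denoted by $\iota$.

We shall use the following known results.

**Proposition 1** ([12, Theorem 3.1‴], [3]). *Let $T$ be a correspondence with nonempty convex values from a metric space to $X_i$. If $T$ is lower semicontinuous, it has a continuous selection. If $T$ is upper semicontinuous with compact values, then for each $\varepsilon>0$ there is a continuous map into $X_i$ whose graph lies within $\varepsilon$ of $\operatorname{Gr}T$.*

**Proposition 2** ([10], [11]). *Let $F$ be a compact metric space and $r\geq1$. The following maps form dense $G_\delta$ subsets of $C(F,\mathbb R^r)$:*

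*a) the maps with fibres of dimension at most $0$, if $\dim F\le r$;*

*b) the maps omitting $0$, if $\dim F<r$;*

*c) the injective maps, if $2\dim F<r$.*

*Moreover, a closed set of dimension at most $d-2$ does not separate $\mathbb R^d$.*

**Proposition 3** (Hopf; [9, Chapter 5]). *Let $W$ be a compact connected oriented smooth $d$-manifold, $d\ge2$. A map $\partial W\to S^{d-1}$ of total degree $0$ extends over $W$.*

**Proposition 4** ([1], [14]). *Let $J:\pi_{q-1}(SO)\to\pi^S_{q-1}$ be the stable $J$-homomorphism.*

*a) It is onto $\mathbb Z/2$ for $q=2$ and onto $\mathbb Z/24$ for $q=4$. For $q=4r$ its image is cyclic, of order divisible by each prime power $p^a$ such that $(p-1)p^{a-1}$ divides $2r$.*

*b) The Thom space of a vector bundle of rank $j\ge q+1$ over $S^q$, with clutching class $\gamma$, is $S^j$ with a $(j+q)$-cell attached by $\pm J(\gamma)$.*

**Definition 1.** A family $(N_1,\dots,N_n)$ of closed subsets of $X$ is *removable* if, for all continuous maps $f_i:X\setminus N_i\to X_i$, there is $x\in X$ such that $x_i\in\overline{f_i}(x)$ for each $i$.

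If the family is not removable, compactness gives continuous maps $f_i$, a number $\delta>0$ and an open cover $(O_i)$ of $X$ such that
$$|x_i-f_i(x)|\ge\delta\qquad\text{for }x\in O_i\setminus N_i.\tag{1}$$

**Example 1.** It matters that the adherence is taken for each player separately. For small $\varepsilon>0$, the map $f(x)=-\varepsilon x/|x|$ on $X\setminus\{0\}$ has no point with $x\in\overline f(x)$. Nevertheless $0\in\overline{f_i}(0)$ for each $i$.

**Lemma 1.** *Let $(N_i)$ be removable. Suppose that each $T_i:X\setminus N_i\to2^{X_i}$ has nonempty convex values, and is either lower semicontinuous or upper semicontinuous with compact values. Then there is $x\in X$ with $x_i\in\overline{T_i}(x)$ for each $i$.*

*Proof.* Apply Definition 1 to the maps given by Proposition 1 with $\varepsilon=1/s$, and take a cluster point as $s\to\infty$. ∎

**Definition 2.** Let $N\subset X$ be closed and $d=k+\ell$ with $k,\ell\ge1$. A *$k$-test* for $N$ consists of an open set $U\subset\Omega$ and continuous maps $g:U\to\mathbb R^k$, $h:U\to\mathbb R^\ell$ such that

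1) $g^{-1}(0)\subset N$;

2) $(g,h)^{-1}(0)$ is compact.

Its *degree* is the Brouwer degree of $(g,h)$ at $0$. The *index* $m_k(N)\ge0$ is the generator of the subgroup of $\mathbb Z$ generated by the degrees of all $k$-tests. For a family $(N_i)$ we write $m_i=m_{k_i}(N_i)$.

**Example 2.** If $N\cap\Omega$ contains a smooth $\ell$-dimensional disc, then $m_k(N)=1$. Indeed, take local coordinates $(g,h)$ in which the disc is given by $g=0$.

**Lemma 2.** *Let $U\subset\mathbb R^d$ be open, let $g:U\to\mathbb R^k$ be continuous, and put $F=g^{-1}(0)$. Consider*
$$g_*:H_k(U,U\setminus F)\to H_k(\mathbb R^k,\mathbb R^k\setminus0)=\mathbb Z.$$

*a) If $U'\subset U$ is open, $h:U'\to\mathbb R^\ell$ is continuous and $(g,h)$ has a compact zero set in $U'$, then its degree belongs to the image of $g_*$.*

*b) If $\dim F\le\ell$, these degrees generate the image of $g_*$, and $H_j(U,U\setminus F)=0$ for $j<k$.*

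*c) If $\dim F<\ell$, then $H_k(U,U\setminus F)=0$. Consequently $m_k(N)=0$ whenever $\dim(N\cap\Omega)<\ell$.*

*Proof.* a) Let $K$ be the zero set and $o_K\in H_d(U',U'\setminus K)$ the fundamental class. Let $u$ generate $H^\ell(\mathbb R^\ell,\mathbb R^\ell\setminus0)$. Since $U'\setminus K=(U'\setminus F)\cup(U'\setminus h^{-1}(0))$, we can form
$$c_h=h^*u\frown o_K\in H_k(U',U'\setminus F).$$
The relation between cup and cap products gives $g_*(c_h)=\pm\deg(g,h)$.

b), c) Alexander duality [6, VIII.7] gives $H_j(U,U\setminus F)\cong\check H_c^{d-j}(F)$. This proves the vanishing statements.

Suppose $\dim F\le\ell$, and let $F^+$ be the one-point compactification of $F$. Each class in $\check H^\ell_c(F)=\check H^\ell(F^+,\infty)$ is pulled back from a finite complex of dimension at most $\ell$, by a map sending $\infty$ to a vertex. The top cohomology of this complex is generated by its open $\ell$-simplices, each homeomorphic to $\mathbb R^\ell$.

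Thus $\check H^\ell_c(F)$ is generated by the classes of proper maps $h:F\cap U'\to\mathbb R^\ell$, with $U'\subset U$ open. Extend such an $h$ over $U'$ by Tietze's theorem. Then $(g,h)$ has a compact zero set. The duality is given by cap product with fundamental classes, so the class of $h$ corresponds to the image of $\pm c_h$ in $H_k(U,U\setminus F)$. ∎

## 3. Fixed point theorems with exceptional sets

We begin with two lemmas which produce counterexamples.

**Lemma 3.** *Let $G_i:X\to\mathbb R^{k_i}$ be continuous, let $(O_i)$ be an open cover of $X$, and let $0<t<1$. Suppose that for each $i$:*

*1) $G_i^{-1}(0)\cap O_i\subset N_i$;*

*2) $G_i(x)$ is a positive multiple of $x_i$ whenever $x_i\notin tX_i$.*

*Then $(N_i)$ is not removable.*

*Proof.* Choose closed sets $C_i\subset O_i$ whose interiors relative to $X$ cover $X$. Choose $\varepsilon>0$ such that the closed $\varepsilon$-ball lies in both $tX_i$ and $(1-t)X_i$, for each $i$. By 1), the map
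$$f_i(x)=x_i-\varepsilon\frac{G_i(x)}{|G_i(x)|+\operatorname{dist}(x,C_i)}$$
is continuous on $X\setminus N_i$. If $x_i\in tX_i$, then $f_i(x)\in X_i$ by the choice of $\varepsilon$. Otherwise $f_i(x)$ lies on the segment $[0,x_i]\subset X_i$, by 2).

On $C_i\setminus N_i$ we have $|x_i-f_i(x)|=\varepsilon$. Hence $x_i\notin\overline{f_i}(x)$ on the relative interior of $C_i$. ∎

**Lemma 4.** *Suppose $\dim(N_i\cap\Omega)\le\ell_i$ for each $i$. Let $G^0:X\to\mathbb R^d$ be continuous, with no zeros on $\partial X$ and with degree in $\sum_im_i\mathbb Z$. Then there are a continuous map $G=(G_i):X\to\mathbb R^d$, equal to $G^0$ near $\partial X$, and an open cover $(O_i)$ of $X$ such that $G_i^{-1}(0)\cap O_i\subset N_i$ for each $i$.*

*Proof.* For a $k_i$-test $(U,g,h)$ of $N_i$, let $\Gamma:U\to\mathbb R^d$ have $g$ as its $i$-th block of coordinates and $h$ as the remaining ones. Reflecting a coordinate of $h$ changes the sign of the degree. So there are finitely many tests $(U_j,g_j,h_j)$, belonging to players $i(j)$ and possibly repeated, with
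$$\sum_j\deg\Gamma_j=\deg G^0.$$
After shrinking $U_j$, we may assume that $\operatorname{cl}U_j\subset\Omega$, and that $\Gamma_j$ is continuous on $\operatorname{cl}U_j$ with no zeros on $\partial U_j$.

The compact set $F_j=g_j^{-1}(0)\cap\operatorname{cl}U_j$ has dimension at most $\ell_{i(j)}$. We perturb $h_1,h_2,\dots$ in turn, using Proposition 2 a), b) on $F_j$ and Tietze's theorem. In this way we arrange that $K_j=\Gamma_j^{-1}(0)$ has dimension at most $0$ and misses $K_1\cup\dots\cup K_{j-1}$. Small perturbations preserve the degrees. Put $K=\bigcup_jK_j$.

We claim that there are disjoint compact smooth $d$-manifolds $M_j\subset U_j$, with $K_j\subset\operatorname{int}M_j$, whose union $M$ has connected complement. Start with any disjoint neighbourhoods of this kind, with union $M^0$. Since $K$ does not separate $\mathbb R^d$, we can join the finitely many components of $\mathbb R^d\setminus\operatorname{int}M^0$ by arcs avoiding $K$. This gives a closed connected set $A$ disjoint from $K$. Take a compact smooth neighbourhood of $K$ missing $A$, and add to it all its complementary components except the one containing $A$. The resulting manifold $M$ lies in $\operatorname{int}M^0$, which proves the claim.

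Let $B\subset\Omega$ be a smooth convex body whose interior contains $M$ and the zeros of $G^0$. Put $G=\Gamma_j$ on $M_j$ and $G=G^0$ outside $\operatorname{int}B$. The manifold $B\setminus\operatorname{int}M$ is connected, and the total degree on its boundary is $\deg G^0-\sum_j\deg\Gamma_j=0$. By Proposition 3, $G$ extends over it without zeros. The sets
$$O_i=\{x:G_i(x)\ne0\}\cup\bigcup_{i(j)=i}\operatorname{int}M_j$$
have the required properties. ∎

The following is our main result.

**Theorem 1.** *Let $N_1,\dots,N_n$ be closed subsets of $X$ with $\dim(N_i\cap\Omega)\le\ell_i$ for each $i$. Then $(N_i)$ is removable if and only if*
$$\gcd(m_1,\dots,m_n)\ne1.$$

*Proof.* If the greatest common divisor is $1$, apply Lemma 4 to $G^0(x)=x$. Then Lemma 3 shows that the family is not removable.

Now let $m=\gcd(m_1,\dots,m_n)\ne1$, and suppose that (1) holds. Choose $t<1$ so close to $1$ that $x_i\ne tf_i(x)$ on $O_i\setminus N_i$ for each $i$. On $\Omega$ define
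$$g_i(x)=\operatorname{dist}(x,N_i)\,\bigl(x_i-tf_i(x)\bigr)+\operatorname{dist}(x_i,tX_i)\,x_i,$$
where the first term is $0$ on $N_i$. This map is continuous, since $f_i$ is bounded.

If $x_i\notin tX_i$ and $0\le s\le1$, then
$$(1-s)g_i(x)+sx_i=ax_i-b\,tf_i(x)\qquad\text{with }a>b\ge0,$$
and this vector is not zero. Therefore the linear homotopy from $g=(g_i)$ to the identity has all its zeros in the compact set $tX$, and $\deg g=1$. It also follows that $F_i=g_i^{-1}(0)$ satisfies $F_i\cap O_i\subset N_i$.

Replace $O_i$ by $O_i\cap\Omega$, and put $R=\mathbb Z/m\mathbb Z$, a nonzero ring. Let $\theta_i\in H^{k_i}(\Omega,\Omega\setminus F_i;R)$ be the pullback under $g_i$ of the generator of $H^{k_i}(\mathbb R^{k_i},\mathbb R^{k_i}\setminus0;R)$. The product $\theta_1\smile\dots\smile\theta_n$ evaluates on the fundamental class around $g^{-1}(0)$ to $\pm\deg g$. So it is nonzero.

On the other hand, $\dim(F_i\cap O_i)\le\ell_i$. By Lemma 2 b) and the universal coefficient theorem,
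$$H^{k_i}(O_i,O_i\setminus F_i;R)=\operatorname{Hom}\bigl(H_{k_i}(O_i,O_i\setminus F_i),R\bigr).$$
The restriction of $\theta_i$ corresponds to $(g_i)_*$ reduced modulo $m$. By Lemma 2 b) again, the image of $(g_i)_*$ lies in $m_i\mathbb Z$, so this restriction is zero.

Put $Y_i=O_i\cup(\Omega\setminus F_i)$. By excision and the exact sequence of the triple $(\Omega,Y_i,\Omega\setminus F_i)$, the class $\theta_i$ comes from $H^{k_i}(\Omega,Y_i;R)$. Hence the product comes from
$$H^d\Bigl(\Omega,\bigcup_iY_i;R\Bigr)=H^d(\Omega,\Omega;R)=0,$$
a contradiction. ∎

**Corollary 1.** *If $\dim(N_i\cap\Omega)<\ell_i$ for each $i$, then $(N_i)$ is removable. For semialgebraic sets $N_i$ this condition is also necessary.*

*Proof.* The first assertion follows from Lemma 2 c). If a semialgebraic $N_i$ violates the condition, then $N_i\cap\Omega$ contains a closed smooth $\ell_i$-disc. By Example 2, the family consisting of this disc and of empty sets is not removable. Enlarging the sets preserves non-removability. ∎

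We now pass to the setting of [16], where $S_i^V(x)=(S_i(x)+V)\cap D_i$.

**Theorem 2.** *Let $I$ be an index set. For each $i\in I$, let $D_i$ be a nonempty compact convex subset of a convex set $X_i$ in a Hausdorff locally convex space $E_i$. Put $X=\prod X_i$ and $D=\prod D_i$. Let $S_i:X\to2^{X_i}$ be correspondences and $N_i\subset D$ closed sets such that, for each $i$:*

*1) $\dim N_i$ is finite and less than $\sum_{j\ne i}\dim D_j$;*

*2) for each $V$ in a basis of open absolutely convex neighbourhoods of $0$ in $E_i$, either $S_i^V$ is lower semicontinuous with nonempty convex values on $D\setminus N_i$, or $\overline{S_i^V}$ has nonempty convex values on $D\setminus N_i$.*

*Then there is $x^*\in D$ with $x_i^*\in\overline{S_i}(x^*)$ for each $i$.*

*Proof.* For a finite set $J\subset I$ and basic neighbourhoods $V_i$, $i\in J$, let
$$Q(J,V)=\{x\in D:\ x_i\in\overline{S_i^{V_i}}(x)+\operatorname{cl}V_i\ \text{ for all }i\in J\}.$$
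These sets are closed and directed downwards. A common point $x^*$ satisfies the conclusion: for each basic $V$, every neighbourhood of $x^*$ contains a point $x$ with $x_i^*\in S_i(x)+4V$. So it is enough to prove that $Q(J,V)\ne\emptyset$.

Choose polytopes $\Delta_j\subset D_j$, all but finitely many of them points, such that for $i\in J$
$$D_i\subset\Delta_i+V_i\qquad\text{and}\qquad\sum_{j\ne i}\dim\Delta_j>\dim N_i.$$
Let $\Delta=\prod\Delta_j$. For $i\in J$, according to the alternative in 2), define on $\Delta\setminus N_i$
$$T_i(x)=(S_i^{V_i}(x)+V_i)\cap\Delta_i\qquad\text{or}\qquad T_i(x)=(\overline{S_i^{V_i}}(x)+\operatorname{cl}V_i)\cap\Delta_i.$$
The values are nonempty and convex. The first correspondence has open lower sections and the second has a closed graph. In both cases $\overline{T_i}(x)\subset\overline{S_i^{V_i}}(x)+\operatorname{cl}V_i$. For $j\notin J$ put $T_j=\Delta_j$, with empty exceptional set.

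A player whose $\Delta_i$ is a point can be discarded, since $\Delta\setminus N_i$ is dense in $\Delta$. If at least two players remain, Corollary 1 and Lemma 1 give a point of $Q(J,V)$. If only one remains, that player's exceptional set in $\Delta$ is empty, and the proof of Lemma 1 applies with Brouwer's theorem. If none remains, the single point of $\Delta$ lies in $Q(J,V)$. ∎

**Remark 1.** Taking $N_i=\emptyset$ and the second alternative in 2), we recover [16, Theorem 2]. By Corollary 1, the strict inequality in 1) cannot be relaxed.

## 4. Applications in equilibrium theory

We return to the finite dimensional setting. An *abstract economy* is a family $(X_i,A_i,B_i,P_i)$, where $A_i,B_i,P_i:X\to2^{X_i}$. We put $H_i=A_i\cap P_i$ and $W_i=\{x:H_i(x)\ne\emptyset\}$.

**Definition 3** ([20]). An *equilibrium* is a point $x^*\in X$ with $x_i^*\in\overline{B_i}(x^*)$ and $H_i(x^*)=\emptyset$ for each $i$.

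**Theorem 3.** *Let $N_i\subset X$ be closed sets. Consider the abstract economies which satisfy, for each $i$:*

*1) $A_i(x)\subset B_i(x)$ for all $x$, and $W_i$ is open;*

*2) on $X\setminus N_i$, $B_i$ is lower semicontinuous with nonempty convex values;*

*3) on $X\setminus N_i$, $H_i$ is lower semicontinuous with convex values, and $x_i\notin H_i(x)$;*

*4) $x_i\notin\overline{H_i}(x)$ for $x\in W_i\cap N_i$.*

*All these economies have an equilibrium if and only if $(N_i)$ is removable. In particular, if $\dim(N_i\cap\Omega)\le\ell_i$ for each $i$, this happens if and only if $\gcd(m_1,\dots,m_n)\ne1$.*

*Proof.* Let $(N_i)$ be removable. By Proposition 1, choose continuous selections $b_i$ of $B_i$ on $X\setminus N_i$ and $h_i$ of $H_i$ on $W_i\setminus N_i$. By 3) and 4), $x_i\notin\overline{h_i}(x)$ for all $x\in W_i$. For $s\in\mathbb N$ put
$$\lambda_i^s(x)=\min\{1,\max\{0,\ s\operatorname{dist}(x,X\setminus W_i)-1\}\},\qquad f_i^s=\lambda_i^sh_i+(1-\lambda_i^s)b_i.$$
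Then $f_i^s$ is a continuous selection of $B_i$ on $X\setminus N_i$. Choose $x^s$ with $x_i^s\in\overline{f_i^s}(x^s)\subset\overline{B_i}(x^s)$ for each $i$.

Since $f_i^s=h_i$ on the open set where $\operatorname{dist}(x,X\setminus W_i)>2/s$, the point $x^s$ does not belong to this set. Hence every cluster point of $(x^s)$ lies outside each $W_i$, and it is an equilibrium.

Conversely, suppose that (1) holds. Put $A_i=B_i=X_i$. Let $P_i(x)=\{f_i(x)\}$ on $O_i\setminus N_i$ and $P_i(x)=\emptyset$ outside $O_i$. On $O_i\cap N_i$, let $P_i(x)$ consist of one point of $X_i$ farthest from $x_i$. Conditions 1)–4) hold. Since the sets $W_i=O_i$ cover $X$, there is no equilibrium. ∎

For games with payoff functions we obtain the following consequence.

**Corollary 2.** *Suppose that each best-reply correspondence $R_i:X_{-i}\to2^{X_i}$ has a closed graph, and has nonempty convex values outside a closed set $M_i$. If each $M_i$ is empty or satisfies $\dim M_i<\ell_i-k_i$, then the game has a Nash equilibrium in pure strategies.*

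*Proof.* The sets $N_i=X_i\times M_i$ have dimension less than $\ell_i$. Apply Corollary 1 and Lemma 1. ∎

**Example 3.** The bound is sharp. Let $X_1=B^k$ and $X_2=B^k\times B^r$ be formed from closed unit balls, and write $x_2=(y,z)$. Put $u_2=-|y-x_1|^2$. Put $u_1=-\langle x_1,y/|y|\rangle$ for $y\ne0$, and $u_1=|x_1|$ for $y=0$.

Both best-reply graphs are closed. The only nonconvex values occur for player 1, on $M_1=\{0\}\times B^r$, which has dimension $\ell_1-k_1$. An equilibrium would satisfy $y=x_1$ and $|x_1|=1$, and then $x_1=-x_1$, which is impossible.

## 5. The values of the index and the sharpness of the criterion

So far we have met only the indices $0$ and $1$. We now show that all other values occur.

We use the following observation twice. Suppose that a compact subset $N$ of a polyhedron in $\mathbb R^d$ misses the $(j-1)$-skeletons of arbitrarily fine triangulations. Then $\dim N\le d-j$, because $N$ can be pushed by arbitrarily small maps into the dual complexes, which have dimension at most $d-j$.

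**Theorem 4.** *Let $m\ge1$, $k,\ell\ge8m$ and $d=k+\ell$. Every nonempty open subset of $\Omega$ contains a compact set $N$ with $\dim N=\ell$ and $m_k(N)=m$. For $m=2$ it is enough that $k,\ell\ge4$, and for $m=3$ that $k\ge6$ and $\ell\ge8$.*

*Proof.* By Proposition 4 a), there is $\gamma\in\pi_{q-1}(SO)$ with $J(\gamma)$ of order $m$. We take $q=2$ for $m=2$ and $q=4$ for $m=3$. Otherwise we take $q=4r$, where $r\le m$ is Euler's totient of $m$. In all cases $k\ge q+2$ and $\ell\ge2q$.

*Step 1: a sphere bundle.* Represent $\gamma$ by a subbundle $\zeta\subset S^q\times\mathbb R^{2q}$ of rank $q$. This is possible because the Stiefel manifold of $q$-frames in $\mathbb R^{2q}$ is $(q-1)$-connected. Let $E$ be the unit sphere bundle of $\xi=\zeta\oplus\mathbb R^{k-q}$, and let $\Sigma\cong S^{k-1}$ be its fibre over the north pole.

The bundle $E$ has a section. Collapsing it gives the Thom space $S^{k-1}\cup_{\pm J(\gamma)}e^{k-1+q}$. Since $q<k-1$, every map $E\to S^{k-1}$ is null-homotopic on the section. Since $J(\gamma)$ lies in the stable range, composing it with a map of degree $a$ multiplies it by $a$. Therefore
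$$\text{a map }\Sigma\to S^{k-1}\text{ extends over }E\iff m\text{ divides its degree}.\tag{2}$$
The cells of $(E,\Sigma)$ have dimensions $q$ and $q+k-1$, so
$$H^{k-1}(E,\Sigma;\mathbb Z/m)=0.\tag{3}$$

Regard the fibres of $\xi$ as subspaces of $\mathbb R^{k+q}$, the one over the north pole being $\mathbb R^k\times0$. The map
$$(b,v)\mapsto\Bigl(\tfrac{3+b_{q+1}}4\,v,\ b_1,\dots,b_q\Bigr)$$
embeds $E$ in $\mathbb R^{k+2q}\subset\mathbb R^k\times\mathbb R^\ell$. It sends $\Sigma$ onto $\partial B^k\times0$, and $E\setminus\Sigma$ into $\operatorname{int}B^k\times\mathbb R^\ell$.

*Step 2: the construction.* Let $Q$ be a closed cube in the given open set. We construct compact polyhedra $Y_1\subset Y_2\subset\dots\subset Q$, each a neighbourhood in $Q$ of the preceding one, and compatible maps $\varphi:Y_s\to S^{k-1}$ with
$$\varphi^*\iota=0\quad\text{in }H^{k-1}(Y_s;\mathbb Z/m).\tag{4}$$
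Let $Y_1=\partial Q\cup\partial\sigma_0$, where $\sigma_0$ is a $k$-simplex in $\operatorname{int}Q$. Let $\varphi$ be constant on $\partial Q$ and of degree $m$ on $\partial\sigma_0$.

Given $Y_s$, take a triangulation $\tau_s$ of $Q$ of mesh less than $1/s$, with $Y_s$ as a subcomplex. Let $Y'$ be the union of $Y_s$ and the $(k-1)$-skeleton. Extend $\varphi$ over $Y'$, which is possible because $S^{k-1}$ is $(k-2)$-connected.

By (4), the class $\varphi^*\iota$ modulo $m$ is represented by a cochain supported on the $(k-1)$-simplices not contained in $Y_s$. Altering $\varphi$ inside these simplices by suitable degrees, we obtain (4) on $Y'$. In particular, $m$ divides the degree of $\varphi$ on the boundary of each $k$-simplex.

Let $\sigma\not\subset Y_s$ be a $k$-simplex. For $a\in\sigma$, let $r_\sigma(a)$ be the distance from $a$ to the union of $Y'$ and the other $k$-simplices. It vanishes exactly on $\partial\sigma$. Identify $B^k$ with $\sigma$, and $\mathbb R^\ell$ with the orthogonal complement of $\sigma$. Let $E_\sigma$ be the image of $E$ under
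$$(a,w)\mapsto a+\varepsilon r_\sigma(a)w,$$
where $\varepsilon|w|\le1/3$ on $E$. Then $E_\sigma$ is a copy of $E$ lying in $Q$ within $1/s$ of $\sigma$, and it meets $Y'$ exactly in the fibre $\partial\sigma$. Distinct sets $E_\sigma$ are disjoint outside $Y'$.

By (2), $\varphi$ extends over $Y'\cup\bigcup_\sigma E_\sigma$. By (3), relation (4) holds on this set. Extend $\varphi$ to a neighbourhood. By the continuity of Čech cohomology, (4) holds on a small polyhedral neighbourhood, which we take as $Y_{s+1}$.

Put $N=Q\setminus\bigcup_sY_s$. This is a compact subset of $\operatorname{int}Q$, and $\varphi$ is continuous on $Q\setminus N$. Since $N$ misses the $(k-1)$-skeleton of every $\tau_s$, we have $\dim N\le\ell$.

*Step 3: the index.* For $g=\operatorname{dist}(\cdot,N)\varphi$ on $\operatorname{int}Q$, extended by $0$ on $N$, we have $g_*[\sigma_0]=m$. By Lemma 2 b), $m_k(N)$ divides $m$.

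Conversely, let $(U,g,h)$ be any $k$-test. By excision we may assume $U\subset\operatorname{int}Q$. Put $F=g^{-1}(0)$ and take $c\in H_k(U,U\setminus F)$. For large $s$, the class $c$ is represented by an integer combination of $k$-simplices $\sigma$ of $\tau_s$ whose $1/s$-neighbourhoods lie in $U$. Each of them is a relative cycle, and $g_*[\sigma]$ is the degree of $g/|g|$ on $\partial\sigma$.

If $\sigma\subset Y_s$, this degree is $0$. Otherwise $g/|g|$ is defined on $E_\sigma\subset U\setminus N$, and the degree is divisible by $m$ by (2). By Lemma 2 a), $m$ divides the degree of the test. Thus $m_k(N)=m$, and Lemma 2 c) gives $\dim N=\ell$. ∎

**Corollary 3.** *For two players with $X_1=[-1,1]^8$ and $X_2=[-1,1]^6$, there are disjoint compact sets $N_1,N_2\subset\Omega$ such that $(N_1,\emptyset)$ and $(\emptyset,N_2)$ are removable but $(N_1,N_2)$ is not.*

*More generally, for each $n\ge2$ and cubes $X_i$ of sufficiently large dimension, there is a non-removable family of $n$ disjoint sets which becomes removable when any one set is replaced by $\emptyset$.*

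*Proof.* In the first case take the indices $2$ and $3$. In the second take $m_i=\prod_{j\ne i}p_j$, with distinct primes $p_1,\dots,p_n$. Apply Theorems 4 and 1. ∎

The homotopy groups of spheres are not an accident of this construction.

**Proposition 5.** *Suppose $\dim(N\cap\Omega)\le\ell$, $k\ge\ell+3$ and $m_k(N)\ne0$. Then $m_k(N)$ divides $\Pi=\prod_{s=1}^{\ell-1}|\pi_s^S|$. In particular, each of its prime divisors $p$ satisfies $2p-2\le\ell$.*

*Proof.* Take a test $(U,g,h)$ of nonzero degree, and put $F=g^{-1}(0)$. By Lemma 2 b), $H_{k-1}(V,V\setminus F)=0$ for all open $V\subset U$. So the Mayer–Vietoris sequence shows that $H_k(U,U\setminus F)$ is generated by classes supported in balls.

Hence, for some open ball $B\subset U$, the group $H_k(B,B\setminus F)\cong H_{k-1}(B\setminus F)$ has a nonzero homomorphism to $\mathbb Z$, and therefore a surjective one. Represent the latter by $a\in H^{k-1}(B\setminus F)$.

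The open manifold $B\setminus F$ has the homotopy type of a complex of dimension at most $k-1+\ell\le2k-4$. Its cohomotopy in degree $k-1$ is therefore stable. In the Atiyah–Hirzebruch spectral sequence, the differentials leaving $H^{k-1}$ take values in subquotients of $H^{k+s}(B\setminus F;\pi_s^S)$, $1\le s\le\ell-1$. Consequently $\Pi a=\varphi^*\iota$ for some $\varphi:B\setminus F\to S^{k-1}$.

Lemma 2 b), applied to $\operatorname{dist}(\cdot,F)\varphi$ on $B$, shows that $m_k(N)$ divides $\Pi$. Finally, $\pi_s^S$ has no $p$-torsion for $0<s<2p-3$, by [17]. ∎

Our last result shows that the dimension hypothesis in Theorem 1 cannot be weakened by one, even for a single player.

**Theorem 5.** *Let $X_1=[-1,1]^4$ and $X_2=[-1,1]^5$. There are compact sets $N_1,N_2\subset X$ with*
$$\dim N_1=\ell_1+1=6,\qquad\dim N_2=\ell_2=4,\qquad m_1=0,\qquad m_2=2,$$
*such that $(N_1,N_2)$ is not removable.*

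*Proof.* Take $N_2$ from Theorem 4. Let $\Phi:\mathbb R^4\to\mathbb R^4$ be the radial extension of a self-map of $S^3$ of degree $2$, and put $G^0(x)=(\Phi(x_1),x_2)$. Lemma 4, applied to $G^0$ and the family $(\emptyset,N_2)$, gives $G$, $O_1$ and $O_2$. Extend $G$ by $G^0$ outside $X$, and choose $0<t<1$ such that $G=G^0$ outside $t\Omega$.

The open set $V=\{G_1\ne0\}\subset\mathbb R^9$ contains $X\setminus O_2$. It also contains the polyhedron
$$Y_1=\{x\in X:x_1\notin\operatorname{int}tX_1\}.$$
Choose a compact set $C\subset X\cap V$ whose interior $O_1'$ relative to $X$ contains both $X\setminus O_2$ and $Y_1$. Choose a compact polyhedron $P\subset V$ with $C\subset\operatorname{int}P$. Put $\beta=(G_1/|G_1|)^*\iota\in H^3(V)$.

*Step 1: the construction.* We construct compact polyhedra $Y_s\subset V$, each a neighbourhood of the preceding one, and compatible maps $\varphi:Y_s\to S^3$ with
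$$2\varphi^*\iota=\beta|_{Y_s}.\tag{5}$$
On $Y_1$ take $\varphi(x)=x_1/|x_1|$.

Given $Y_s$, take a triangulation $\tau_s$ of $P\cup Y_s$ of mesh less than $1/s$, with $P$ and $Y_s$ as subcomplexes. Let $Y'$ be the union of $Y_s$ and the $2$-skeleton. We enlarge $Y'$ to a finite CW complex $L$, and extend the identity of $Y'$ to a map $\kappa:L\to P\cup Y_s$.

For each $3$-simplex $\rho\not\subset Y_s$, attach a $3$-cell $e_\rho$ by a map $S^2\to\partial\rho$ of degree $2$. Let $\kappa$ map it onto $\rho$ by coning. For $\rho\subset Y_s$, write $e_\rho$ for the chain $2\rho$.

For each $4$-simplex $\sigma\not\subset Y_s$, the chain $z_\sigma=\sum_\rho[\sigma:\rho]e_\rho$ is a cycle in $\kappa^{-1}(\partial\sigma)$. This space is simply connected, so by the Hurewicz theorem $z_\sigma$ is represented by a map of $S^3$. Attach a $4$-cell along this map, and extend $\kappa$ over it by coning to the barycentre of $\sigma$.

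We have $\kappa^{-1}(Y')=Y'$, and each new cell covers its simplex with degree $2$. Hence, for each subcomplex $Z$ of the $4$-skeleton, the map $\kappa^{-1}(Z)\to Z$ is an isomorphism on rational homology.

Next we extend $\varphi$ over $L$ so that $2\varphi^*\iota=\kappa^*\beta$. By the homotopy extension property, we may assume for this purpose that $\varphi$ is constant on the $2$-skeleton of $Y_s$. By (5), the class $\beta$ has a simplicial representative $b$ such that $b(\rho)$ is twice the degree of $\varphi$ on $\rho$ for all $\rho\subset Y_s$.

Let $\varphi$ be constant on the whole $2$-skeleton, and of degree $b(\rho)$ on each new cell $e_\rho$. Its degree on $z_\sigma$ is $\sum_\rho[\sigma:\rho]b(\rho)=0$, so it extends over the $4$-cells. The required identity holds on each $3$-cell.

Now perturb $\kappa$ to
$$e=\kappa+\operatorname{dist}(\kappa,Y')\,w,$$
with $w\in C(L,\mathbb R^9)$ of small norm, less than $1$. Then $e$ is the identity on $Y'$, and $e(L\setminus Y')$ misses $Y'$. Apply Proposition 2 c) and Baire's theorem to a compact exhaustion of the $4$-dimensional set $L\setminus Y'$. This lets us choose $w$ so that $e$ is injective, lies within $1/s$ of $\kappa$, and is linearly homotopic to $\kappa$ in $V$.

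Transfer $\varphi$ to $e(L)$, where it satisfies (5). Extend it to a small polyhedral neighbourhood $Y_{s+1}\subset V$ on which (5) still holds.

Put $N=P\setminus\bigcup_sY_s$ and $N_1=N\cap C$. The compact set $N$ misses the $2$-skeleton of every $\tau_s$, so $\dim N_1\le6$.

*Step 2: the index is zero.* Let $(U,g,h)$ be a $4$-test for $N_1$. We may assume $U\subset\operatorname{int}P$. Put $F=g^{-1}(0)$ and take $c\in H_4(U,U\setminus F)$.

For large $s$, the class $c$ comes from a pair $(Z,Z')$ of subcomplexes of the $4$-skeleton of $\tau_s$, whose $1/s$-neighbourhoods lie in $U$ and $U\setminus F$ respectively. A nonzero multiple of $c$ is then the image under $\kappa$ of a class in $H_4(\kappa^{-1}Z,\kappa^{-1}Z')$. As a map of this pair into $(U,U\setminus F)$, $\kappa$ is homotopic to $e$, and the image of $e$ misses $F$. Thus $c$ is a torsion class and $g_*(c)=0$. By Lemma 2 a), $m_1=0$.

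*Step 3: the family is not removable.* On $X$ define
$$G_1'(x)=\operatorname{dist}\bigl(x,\ N\cup(\mathbb R^9\setminus\operatorname{int}P)\bigr)\,\varphi(x),$$
with value $0$ where the distance vanishes. This map is continuous. It is a positive multiple of $x_1$ on $Y_1$, and its zeros in $O_1'$ belong to $N_1$. Lemma 3, applied to $G_1'$, $G_2$ and the cover $(O_1',O_2)$, shows that $(N_1,N_2)$ is not removable.

Since $\gcd(0,2)=2$, Theorem 1 forces $\dim N_1=6$. ∎

**Remark 2.** We have no criterion for arbitrary closed sets above the critical dimension. Theorem 5 shows that the greatest common divisor of the indices does not provide one.
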